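\documentclass[sigconf,nonacm]{acmart}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Tight Bounds for Learning Unions of Affine Modules and Linear Sets
with Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to the constant in the exponent, the time needed to learn
unions of affine modules and linear sets from $n$-bit examples, assuming that
learning with errors is exponentially hard. Unconditionally, equivalence
queries suffice to learn in time $2^{O(n/\log n)}$ any union of
$2^{n^{1-\varepsilon}}$ sets, each an affine module or a linear set with at
most $n^{1-\varepsilon}$ periods. Under the assumption, time $2^{o(n/\log n)}$
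is impossible already for a single set $a\N+b\N$. With membership queries
added, it remains impossible for unions of polynomially many intersecting
affine modules of unrestricted dimension, and for unions of polynomially many
intersecting linear sets with two periods in dimension one, even when a common
element is known. In contrast, arbitrary unions of polynomially many
one-dimensional affine modules are learnable in time $2^{\tilde O(\sqrt n)}$.
\end{abstract}

\maketitle

\section*{Introduction}

An exact learner identifies an unknown set by questioning a
teacher~\cite{Ang88}. It may propose a hypothesis and receive a
counterexample, or it may ask for the label of a point. A PAC
learner~\cite{Val84} sees random labelled examples and only has to be
approximately right. For sets of integer vectors, both tasks depend heavily on
whether numbers are written in unary or in binary.

The basic sets of linear integer arithmetic are the \emph{affine modules} and
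the \emph{linear sets},
\[
a+b_1\Z+\dots+b_t\Z\qquad\text{and}\qquad a+b_1\N+\dots+b_t\N .
\]
The vectors $b_i$ are the \emph{periods}, and a finite union of linear sets is
\emph{semilinear}. In unary, semilinear sets of fixed dimension are PAC
learnable in polynomial time~\cite{Abe95,KT10}, and Takada~\cite{Tak92}
studied them with queries. In binary, there are efficient learners for one
module~\cite{HSW92} and, with queries in fixed dimension, for unions of
hypercubes~\cite{MSL21}. The parameters of a formula with fixed coefficients
can also be fitted efficiently~\cite{BM26}. On the negative side,
Abe~\cite{Abe95} showed that unions of modules are at least as hard to predict
as DNF formulas. This does not say how hard they are, and it says nothing
about a single linear set.

Gonz\'alez, Hermo and Lin~\cite{GHL26} recently learned unions of
\emph{intersecting} one-dimensional modules, that is, modules with a common
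element, in polynomial time. They use equivalence and subset queries, or
equivalence and membership queries if a common element is given. They ask what
happens without the intersection requirement and in higher dimensions, as
steps towards learning the sets definable in linear integer arithmetic.

We give matching upper and lower bounds for equivalence and membership
queries. Let $n$ be the number of bits of an example. We learn unions of
$2^{n^{1-\varepsilon}}$ modules and linear sets, the latter with at most
$n^{1-\varepsilon}$ periods, in time $2^{O(n/\log n)}$ from equivalence queries
alone. The same holds for existential formulas of linear integer arithmetic
with $n^{1-\varepsilon}$ atoms (Theorem~\ref{thm:upper}). We know of no earlier
$2^{o(n)}$ bound for these classes. If learning with errors (LWE) is
exponentially hard, our bound is optimal for three very small subclasses
(Theorem~\ref{thm:tight}). The first consists of the single sets $a\N+b\N$,
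although the sets $a\Z+b\Z$ are learned by computing greatest common divisors.
The other two stay hard with membership queries and a known common element:
unions of intersecting modules of unrestricted dimension, and unions of
intersecting one-dimensional linear sets with two periods. Thus the
membership-query theorem of~\cite{GHL26} extends neither to arbitrary dimension
nor to natural coefficients. If only the intersection requirement is dropped,
time $2^{\tilde O(\sqrt n)}$ suffices (Theorem~\ref{thm:one}). Our hypotheses
are circuits, and the lower bounds allow such hypotheses.

The main algorithm builds on the block elimination of Blum, Kalai and
Wasserman~\cite{BKW03}. Kalai, Mansour and Verbin~\cite{KMV08} used it to learn
parities agnostically from independent examples of any distribution. We adapt
their pairing argument to integer vectors and to counterexamples chosen by an
adaptive adversary. To apply it, we show that a semilinear set always
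correlates with a character, as Jackson~\cite{Jac97} did for DNF formulas.

The lower bounds follow Klivans and Sherstov~\cite{KS09} in viewing lattice
decryption as a concept. Hard lattice problems are known to have
one-dimensional forms~\cite{Reg04,BLPRS13} and to make periodic functions hard
to learn~\cite{SZB21}. Making membership queries useless by authenticating the
examples is an idea of Angluin and Kharitonov~\cite{AK95}. Their generic
construction lengthens examples polynomially, which would destroy a tight
bound. We give one that loses only a constant factor. It draws on the
authentication codes of Kiltz et al.~\cite{KPCJV11}, on tags with invertible
differences~\cite{ABB10}, and on rounding~\cite{BPR12}.

\medskip
\textbf{Paper organization.} Section~\ref{sec:prelim} fixes the learning
model, proves the facts about modules and linear sets that we need, and states
the hardness assumption. Section~\ref{sec:alg} gives the algorithms, first for
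one-dimensional modules and then for the general class.
Section~\ref{sec:hard} proves the three lower bounds. We close with the
questions that remain open.

\section{Preliminaries}\label{sec:prelim}

The set $\N$ contains $0$, logarithms are to base two, and $x\bmod a$ lies in
$[0,a)$. Intervals consist of integers unless they bound a real quantity.

\subsection{Learning framework}

The \emph{instance space} is $X=[0,2^\ell)^d$, and $n=d\ell$. The dimension
may grow with $n$. We assume throughout that $2^\ell\geq d$, which can always
be arranged by enlarging the box and which gives $d=O(n/\log n)$. A
\emph{concept} is a set $U\subseteq\Z^d$. Its points are \emph{positive} and
have label $1$. All other points are \emph{negative} and have label $-1$. There
are two types of queries.
\begin{itemize}
\item \emph{equivalence:} for $H\subseteq X$ given by a Boolean circuit,
$e(H)$ reports that $H=U\cap X$ or returns a \emph{counterexample}, a point of
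$X$ on which $H$ and $U$ differ;
\item \emph{membership:} for $x\in\Z^d$, the teacher returns its label.
\end{itemize}
A class is \emph{learnable in time $T$} if a randomized algorithm finds a
correct hypothesis within $T$ steps with probability at least $3/4$, for every
concept in the class and every teacher. The teacher may see all coins tossed
so far.

We prove lower bounds for an easier task. A \emph{predictor with time $T$}
receives $T$ independent labelled examples from an arbitrary distribution on
$X$, runs for $T$ steps and outputs a circuit. The circuit must label a fresh
example correctly with overall probability at least $2/3$. A PAC learner is a
predictor. An exact learner with time $T$ gives a predictor with time
$\poly(T,n)$: test each hypothesis on $O(\log T)$ fresh examples, and output
the first one that passes~\cite{Ang88}. With more examples and restarts, this
gives a PAC learner. The conversion preserves membership queries. It also
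applies to learners in the sense of~\cite{GHL26}, since all counterexamples
then come from $X$.

\subsection{Affine modules and linear sets}

For a module the vectors $a,b_1,\dots,b_t$ lie in $\Z^d$, and for a linear set
they lie in $\N^d$. We treat both as special cases of one notion. A \emph{cell
with $t$ inequalities} is a set
\[
L=\{x\in\Z^d \mid Ax\in c+Bu+\Lambda\text{ for some }u\in\N^t\},
\]
where $A,B$ are integer matrices with $d'$ rows, $c\in\Z^{d'}$, and $\Lambda$
is a subgroup of $\Z^{d'}$. The cell has \emph{height} at most $h$ if every
$x\in L\cap X$ has a witness $u\in[0,2^h)^t$. A module is a cell with no
inequalities, whatever its number of periods. A linear set with $t$ non-zero
periods is a cell with $t$ inequalities and height at most $\ell$.

Membership in a linear set with two coprime periods is decided by one modular
multiplication.

\begin{lemma}\label{lem:coins}
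Let $a,b\geq1$ and $ub\equiv1\pmod a$. An integer $x$ belongs to $a\N+b\N$ if
and only if $b\cdot(ux\bmod a)\leq x$.
\end{lemma}
\begin{proof}
We need some $j\in\N$ for which $x-bj$ is a non-negative multiple of $a$. The
least $j\in\N$ with $a\mid x-bj$ is $ux\bmod a$.
\end{proof}

One modular multiplication can also compute an inner product. This is
Kronecker substitution.

\begin{lemma}\label{lem:kron}
Let $s,z\in\N^M$ be indexed from $0$, and let
$B>M\|s\|_\infty\|z\|_\infty$ be an integer. Put $\xi=\sum_i z_iB^i$ and
$u=\sum_i s_iB^{M-1-i}$. Then
\[
u\xi\bmod B^M\in\langle s,z\rangle B^{M-1}+[0,B^{M-1}).
\]
\end{lemma}
\begin{proof}
Multiply $u$ and $\xi$ as polynomials in $B$. All coefficients are less than
$B$, so they are the digits of $u\xi$ in base $B$. The coefficient of $B^{M-1}$
is $\langle s,z\rangle$.
\end{proof}

\subsection{Unions of affine modules and linear sets}

For $\theta\in(\mathbb R/\Z)^d$, let
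$\chi_\theta(x)=e^{2\pi i\langle\theta,x\rangle}$. A function $f$ on $\Z^d$ has
\emph{weight} at most $W$ if $f(x)=\int\chi_\theta(x)\,d\nu(\theta)$ for a
complex measure $\nu$ of total variation at most $W$. A concept has
\emph{margin} $\gamma$ if some real function $f$ of weight at most $1/\gamma$
satisfies $yf(x)\geq1$ for every $x\in X$ with label $y$. Necessarily
$\gamma\leq1$.

Convolutions have small weight. This is classical; see
\cite[Section~2.6]{Rud62}.

\begin{lemma}\label{lem:conv}
Let $\phi$ be a homomorphism from $\Z^d$ to a finitely generated abelian group
$G$. Let $c\in G$, and let $P,P'\subseteq G$ be finite and non-empty. Then
\[
g(x)=|\{p\in P\mid \phi(x)-c+p\in P'\}|\,/\,|P|
\]
has weight at most $\sqrt{|P'|/|P|}$.
\end{lemma}
\begin{proof}
We have $g(x)=F(\phi(x)-c)$ for $F=(1_{P'}*1_{-P})/|P|$. By Parseval and
Cauchy--Schwarz, $\|\widehat F\|_1\leq\sqrt{|P'||P|}/|P|$ on the compact dual
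of $G$. Fourier inversion gives
$g(x)=\int\widehat F(\omega)\,\omega(-c)\,\omega(\phi(x))\,d\omega$, and each
$\omega\circ\phi$ is one of the characters $\chi_\theta$.
\end{proof}

A union of cells has a margin that depends on the coefficients only through
the height.

\begin{proposition}\label{pro:margin}
A union of $k\geq1$ cells, each with at most $t$ inequalities and height at
most $h$, has margin $1/(3k(2h+2)^t)$.
\end{proposition}
\begin{proof}
Partition $[0,2^h)$ into $\{0\}$ and the intervals $[2^{j-1},2^j)$. This
partitions $[0,2^h)^t$ into $(h+1)^t$ boxes, each of the form
$u+\prod_i[0,w_i]$ with $w_i\leq u_i$.

Fix a cell $L$ and such a box. Let $P$ and $P'$ be the images of
$\prod_i[0,w_i]$ and $\prod_i[0,2w_i]$ under $B$ in $G=\Z^{d'}/\Lambda$. Take
the function $g\geq0$ of Lemma~\ref{lem:conv}, with $\phi(x)=Ax$ and with
$c+Bu$ in place of $c$. Since $2^t$ translates of $P$ cover $P'$, its weight is
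at most $2^{t/2}$. If $x$ has a witness in the box, then $g(x)=1$, because
$P+P\subseteq P'$. If $g(x)>0$, then $x$ has a witness in
$u+\prod_i[-w_i,2w_i]\subseteq\N^t$, so $x\in L$.

Let $f=2\sum g-1$, where the sum is over all cells and boxes. Then $f\geq1$ on
the positive points of $X$, and $f=-1$ on the negative ones. The weight of $f$
is at most $2k(h+1)^t2^{t/2}+1$.
\end{proof}

\subsection{Learning with errors}\label{sec:lwe}

Let $m$ be a large integer and $q$ the least prime with $q\geq m^4$. Let $\psi$
be the centred Gaussian of standard deviation $m$, rounded to an integer and
conditioned to lie in $[-m^2,m^2]$. In the \emph{LWE problem}, a distinguisher
receives independent pairs $(\alpha,\beta)$ with $\alpha$ uniform in $\F_q^m$.
In the \emph{real} case, $\beta=\langle s,\alpha\rangle+e$ with $e\sim\psi$,
for one uniformly chosen secret $s\in\F_q^m$. In the \emph{ideal} case, $\beta$
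is uniform and independent of $\alpha$. The \emph{advantage} is the difference
between the two acceptance probabilities.

The \emph{polynomial LWE assumption} says that no polynomial-time
distinguisher has inverse polynomial advantage. By Regev's
theorem~\cite{Reg09}, such a distinguisher would give a quantum polynomial-time
algorithm that approximates the lattice problems GapSVP and SIVP within
polynomial factors in the worst case. The conditioning of $\psi$ is immaterial,
since it changes each sample by $2^{-\Omega(m^2)}$ in statistical distance. The
\emph{exponential LWE assumption} says that no distinguisher has time
$2^{o(m)}$ and advantage $2^{-o(m)}$. The best known algorithms take time
$2^{\Theta(m)}$~\cite{Reg09,HKM18}.

\section{Learning algorithms}\label{sec:alg}

Both algorithms use only equivalence queries and need no hardness assumption.
They are given bounds on the numbers of sets and periods in the target.

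\subsection{Learning a union of affine modules in one dimension}

As in~\cite{GHL26}, we use that the period of a module divides the difference
of any two of its elements. Two counterexamples therefore turn a module into a
conjunction of at most $n$ known tests. We then approximate conjunctions by
polynomials, as is done for DNF formulas~\cite{KS04}.

\begin{theorem}\label{thm:one}
Unions of $k$ arbitrary affine modules in dimension one are learnable with
equivalence queries in time $2^{O(\sqrt n\log n\log 2k)}$.
\end{theorem}
\begin{proof}
For a conjunction of at most $n$ variables with values $\pm1$, Chebyshev
polynomials give a polynomial of degree $O(\sqrt n)$ that equals $1$ when the
conjunction holds and has absolute value at most $1/2$ otherwise~\cite{NS94}.
A power of it, of degree at most $D=O(\sqrt n\log2k)$, has error at most
$1/(4k)$. By Parseval, the absolute values of its multilinear coefficients sum
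to at most $N=(n+1)^D$.

Fix a number $T$ of rounds, and let $x_i$ be the counterexample of round $i$.
The counterexamples will be distinct. For $i<j$, at most $n$ prime powers
divide $x_j-x_i$. Each such prime power $p$ gives the $\pm1$-valued test
$x\equiv x_i\pmod p$. For all $i<j\leq T$ and $F\subseteq[1,n]$ with
$|F|\leq D$, we introduce an \emph{expert}. After round $j$ it outputs the
product of the tests of $(i,j)$ with indices in $F$. Until then, or if one of
these tests does not exist, it outputs $0$. We add the constant $1$ and the
negations of all experts.

The \emph{gain} of an output in a round is its product with the label of the
counterexample. The exponential weights algorithm maintains an average of the
experts whose total gain is at least that of the best expert minus
$O(\sqrt{T\log(TN)})$~\cite[Theorem~2.2]{CL06}. Our hypothesis is the set where
this average is positive, corrected on all earlier counterexamples. Hence
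counterexamples are distinct, and the average never has positive gain.

Suppose that $T$ counterexamples are returned. Consider a module $\rho$ of the
target that contains at least two of them, and let $x_i,x_j$ be the first two.
Membership in $\rho$ is the conjunction of those tests of $(i,j)$ whose prime
power divides the period. Let $p_\rho$ be its approximating polynomial, viewed
as a combination of experts, and put $f=2\sum_\rho p_\rho-1$.

On negative counterexamples $f\leq-1/2$. On positive ones $f\geq1/2$, except
possibly on the first two of each module, where $f\geq-3/2$. Thus $f$ gains at
least $T/2-4k$, and some expert gains at least $(T/2-4k)/(3kN)$. This is a
contradiction when $T$ is a sufficiently large polynomial in $kN$. Finally,
each difference can be factored in expected time
$2^{O(\sqrt{n\log n})}$~\cite{LP92}.
\end{proof}

\subsection{Learning a union of affine modules and linear sets}

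We now learn any concept with margin $\gamma$.

\subsubsection{Algorithm description}

Fix an integer $r\geq1$, and put
\[
K=2^{\lceil n/r\rceil+d},\quad \delta=(\gamma/16)^{2^r},\quad
R=\lceil2\delta^{-2}\ln(2^{n+1}/\delta)\rceil .
\]
The subgroup $2^{\ell+r}\Z^d$ has index $2^{n+rd}\leq K^r$. By doubling one
coordinate at a time, we obtain subgroups
\[
\Z^d=\Gamma_0\supseteq\Gamma_1\supseteq\dots\supseteq\Gamma_r=2^{\ell+r}\Z^d
\]
with $[\Gamma_j:\Gamma_{j+1}]\leq K$. For each $j<r$ and each coset of
$\Gamma_{j+1}$ in $\Gamma_j$, the learner keeps a \emph{bucket of level $j$}.
It is an initially empty list of pairs $(x,y)$ with $x$ in the coset and
$y=\pm1$.

Algorithm~\ref{alg:insert} passes a labelled counterexample through the levels.
A pair \emph{reaches level $j$} if it is the current pair after $j$ complete
iterations.

\SetKwProg{Fn}{Procedure}{}{}
\SetKwFunction{FInsert}{Insert}

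\begin{algorithm}[hbt!]
\caption{Inserting a counterexample.}\label{alg:insert}
\Fn{\FInsert{$x,y$}}{
\For{$j=0,\dots,r-1$}{
  let $\mathcal B$ be the bucket of level $j$ for $x+\Gamma_{j+1}$\;
  \If{$\mathcal B$ is empty}{append $(x,y)$ to $\mathcal B$ and \Return\;}
  choose an entry $(x',y')$ of $\mathcal B$ uniformly\;
  append $(x,y)$ to $\mathcal B$\;
  $(x,y)=(x-x',yy')$\;
}}
\end{algorithm}

A \emph{selector} $\sigma$ chooses one entry from every non-empty bucket. To
compute its \emph{vote} $v_\sigma(x)$, run Algorithm~\ref{alg:insert} on $(x,1)$
with the entries chosen by $\sigma$, appending nothing. The vote is the final
value of $y$ if level $r$ is reached, and $0$ otherwise. The hypotheses of
Algorithm~\ref{alg:main} are majorities of votes.

\begin{algorithm}[hbt!]
\caption{Learning a concept with margin $\gamma$.}\label{alg:main}
\While{true}{
  draw independent uniform selectors $\sigma_1,\dots,\sigma_R$\;
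  $H=\{x\in X\mid\sum_iv_{\sigma_i}(x)>0\}$\;
  \If{$e(H)$ reports equality}{\Return $H$\;}
  let $x$ be the counterexample and $y$ its label\;
  \FInsert{$x,y$}\;
}
\end{algorithm}

\subsubsection{Algorithm correctness}

Let $T=\lceil(K/\delta)^2\rceil$. Define $S_j(\theta)$ as the sum of
$y\chi_\theta(x)$ over the pairs $(x,y)$ that reach level $j$ in the first $T$
rounds. Rounds after termination contribute nothing. Expectations are over the
run of the algorithm.

The sum at the last level is small, because every inserted point was
misclassified.

\begin{proposition}\label{pro:last}
$S_r$ is real and independent of $\theta$, and $\E S_r\leq2\delta T$.
\end{proposition}
\begin{proof}
By induction, a pair that reaches level $j$ has $x\in\Gamma_j$ and
$\|x\|_\infty<2^{\ell+j}$. At level $r$ this forces $x=0$, so $S_r$ is a sum of
signs.

Fix the buckets at the start of a round, and let $p(x)=\E_\sigma v_\sigma(x)$.
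An insertion uses fresh coins and visits at most one bucket per level. Hence
inserting $(x,y)$ adds $yp(x)$ to $S_r$ in expectation. By Hoeffding's
inequality, with probability at least $1-2^{n+1}e^{-R\delta^2/2}\geq1-\delta$,
the average of the $R$ votes is within $\delta$ of $p$ on all of $X$. In that
case every counterexample has $yp(x)\leq\delta$. Since $|p|\leq1$, a round
contributes at most $2\delta$ in expectation.
\end{proof}

The next inequality replaces independence of the examples. It holds in
whatever order the entries of a bucket arrive.

\begin{lemma}\label{lem:bucket}
Let $z_1,\dots,z_s$ be complex numbers of modulus one, and let
$Z_i=z_1+\dots+z_i$. Then
\[
\sum_{i=2}^s\frac{\re(z_i\overline{Z_{i-1}})}{i-1}
\geq\frac{|Z_s|^2}{2s}-\sqrt s .
\]
\end{lemma}
\begin{proof}
The case $s=1$ is clear. For $s\geq2$, use
$2\re(z_i\overline{Z_{i-1}})=|Z_i|^2-|Z_{i-1}|^2-1$ and sum by parts. Twice the
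left side equals
\[
\frac{|Z_s|^2}{s-1}+\sum_{i=2}^{s-1}\frac{|Z_i|^2}{i(i-1)}
-1-\sum_{i=1}^{s-1}\frac1i .
\]
This is at least $|Z_s|^2/s-2-\ln s$, and $2+\ln s\leq2\sqrt s$.
\end{proof}

Consequently, correlation with a character survives from each level to the
next.

\begin{proposition}\label{pro:step}
For every $\theta$ and every $j<r$,
\[
\E\re S_{j+1}(\theta)\geq\frac{\E|S_j(\theta)|^2}{2T}-K\sqrt T .
\]
\end{proposition}
\begin{proof}
Let $z_1,\dots,z_s$ be the values $y\chi_\theta(x)$ of the entries of a bucket
of level $j$, in order of arrival. When entry $i\geq2$ arrives, it adds
$z_i\overline{z_{i'}}$ to $S_{j+1}(\theta)$ for a uniform $i'<i$. Given
everything before this choice, the expected contribution is
$z_i\overline{Z_{i-1}}/(i-1)$. Thus $\E\re S_{j+1}(\theta)$ is the expectation
of the left side of Lemma~\ref{lem:bucket}, summed over the non-empty buckets.
There are at most $K$ of them. Their sizes $s$ sum to at most $T$, and their
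totals $Z_s$ sum to $S_j(\theta)$. By Cauchy--Schwarz, the terms $|Z_s|^2/s$
sum to at least $|S_j(\theta)|^2/T$.
\end{proof}

The margin makes the first level large, and so bounds the number of
counterexamples.

\begin{proposition}\label{pro:online}
If the target has margin $\gamma$, then with probability at least $3/4$
Algorithm~\ref{alg:main} stops within $T$ rounds. These rounds take time
\[
\poly(n)\cdot2^{O(n/r+d+2^r\log(16/\gamma))}.
\]
\end{proposition}
\begin{proof}
Let $f$ and $\nu$ witness the margin, and let $\mu$ be $|\nu|$ scaled to a
probability measure. Put $m_j=T^{-1}\E\int|S_j|\,d\mu$. If $T$ counterexamples
$(x_i,y_i)$ are returned, then
\[
T\leq\sum_iy_if(x_i)=\int S_0\,d\nu\leq\gamma^{-1}\int|S_0|\,d\mu .
\]
Suppose that this happens with probability more than $1/4$. Then
$m_0\geq\gamma/4$. Put $w_j=4(\gamma/16)^{2^j}$, so that $w_0=\gamma/4$ and
$w_j^2=4w_{j+1}$. If $m_j\geq w_j$ and $j<r$, then Proposition~\ref{pro:step}
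and Jensen's inequality give
\[
m_{j+1}\geq\frac1T\,\E\!\int\re S_{j+1}\,d\mu
\geq\frac{m_j^2}2-\delta\geq w_{j+1},
\]
where we used $\delta\leq w_{j+1}$. By induction, $\E S_r\geq w_rT=4\delta T$.
This contradicts Proposition~\ref{pro:last}.

A vote consists of $r$ lookups in tables with at most $K$ entries. Hence the
circuit sizes and the running time are polynomial in $n$, $K$ and $1/\delta$.
\end{proof}

We obtain the general upper bound.

\begin{theorem}\label{thm:upper}
Fix $\varepsilon\in(0,1)$. The following classes are learnable with
equivalence queries, and hence PAC learnable, in time $2^{O(n/\log n)}$.
\begin{enumerate}
\item Unions of at most $2^{n^{1-\varepsilon}}$ sets, each an affine module or
a linear set with at most $n^{1-\varepsilon}$ periods.
\item Sets defined over $\Z$ by formulas $\exists z\,\varphi(x,z)$ of binary
size $\poly(n)$, where $z$ is a tuple of variables and $\varphi$ is a Boolean
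combination of at most $n^{1-\varepsilon}$ linear inequalities and congruences.
\end{enumerate}
\end{theorem}
\begin{proof}
A formula with $t$ atoms defines a union of at most $2^t$ cells, one for each
satisfying truth assignment to the atoms. Indeed, an inequality or its negation
becomes an equation with one slack variable in $\N$. A congruence
$\lambda\equiv0\pmod p$ becomes $\lambda=pv$ with $v\in\Z$, and its negation
becomes $1\leq\lambda-pv\leq p-1$. The columns of the quantified integer
variables generate $\Lambda$. Each cell has at most $2t$ inequalities. Its
height is $\poly(n)$, because a solvable integer linear system has a solution
of polynomial bit length~\cite{GS78}.

In both cases, Proposition~\ref{pro:margin} gives a margin with
$\log(16/\gamma)=O(n^{1-\varepsilon}\log n)$. Apply
Proposition~\ref{pro:online} with $r=\lceil(\varepsilon/2)\log n\rceil$, and
recall that $d=O(n/\log n)$.
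\end{proof}

\section{Hardness of learning affine modules and linear sets}\label{sec:hard}

In this section $m$, $q$ and $\psi$ are as in Section~\ref{sec:lwe}, and we
identify $\F_q$ with $[0,q)$. A predictor with time $T$ \emph{breaks LWE} if it
yields a distinguisher whose time and inverse advantage are $\poly(T,m)$.

\subsection{Learning a single linear set}

A whole LWE secret fits into one period.

\begin{proposition}\label{pro:coins}
For some $n=\Theta(m\log m)$, any predictor without membership queries for the
sets $a\N+b\N$ with $a,b<2^n$ breaks LWE.
\end{proposition}
\begin{proof}
Let $M=m+1$, $B=q^3$ and $a=qB^m$. Given a pair $(\alpha,\beta)$, choose a
uniform label. Put $z=(\alpha,\beta+\lfloor q/4\rfloor)\in\F_q^M$ if the label
is positive, and $z=(\alpha,\beta+\lfloor3q/4\rfloor)$ otherwise. The example
is $x=4a^2+\xi$, where $\xi=\sum_iz_iB^i<a$. Take $n=\lceil\log(5a^2)\rceil$.

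In the ideal case, examples are independent of their labels, so the predictor
is right with probability $1/2$.

In the real case, let $u$ be the integer that Lemma~\ref{lem:kron} associates
with $s'=(-s,1)\in[0,q)^M$. Then $u\equiv1\pmod q$, and $a$ is a power of $q$.
Hence some $b\in[8a,9a)$ satisfies $ub\equiv1\pmod a$. As $a$ divides $B^M$,
the lemma gives
\[
ux\bmod a\in(\langle s',z\rangle\bmod q)\,a/q+[0,a/q).
\]
Here $\langle s',z\rangle\bmod q$ is within $m^2+1$ of $q/4$ for a positive
label, and of $3q/4$ for a negative one. In the first case,
$b\cdot(ux\bmod a)\leq9a\cdot3a/8<x$. In the second,
$b\cdot(ux\bmod a)\geq8a\cdot5a/8>x$. By Lemma~\ref{lem:coins}, all examples
are labelled according to $a\N+b\N$. The predictor is therefore right with
probability at least $2/3$, and checking its answer has advantage at least
$1/6$.
\end{proof}

\subsection{Learning a union of intersecting affine modules}

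We construct a union of affine subspaces of $\F_q^{5m}$ for which a learner
cannot find any new negative point. All its membership queries can then be
answered from the examples.

Fix $\kappa\leq m$. A \emph{tag} is one of the $2^\kappa$ polynomials over
$\F_q$ of degree less than $\kappa$ with coefficients in $\{0,1\}$. Read
$w\in\F_q^{4m}$ as a triple $(\tau,f,g)$ of polynomials of degrees less than
$m$, $m$ and $2m$. Call $w$ \emph{valid} if $\tau$ is a tag and $g=\tau f$. Let
$\rd(v)$ be $0$ for $v\in[0,q/2)$ and $1$ for the other $v\in\F_q$, and apply
$\rd$ to vectors coordinatewise. For an affine map
$S\colon\F_q^{4m}\to\F_q^m$, define
\[
V_S=\F_q^{5m}\setminus\{(w,\rd(S(w)))\mid w\text{ is valid}\}.
\]

Every point of $V_S$ fails a check that involves only three linear forms.

\begin{lemma}\label{lem:union}
$V_S$ is a union of at most $4mq^3$ affine subspaces, each given by three
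equations.
\end{lemma}
\begin{proof}
A point $(w,\eta)$ lies in $V_S$ if and only if some coefficient of $\tau$ is
not allowed in a tag, or $g(\zeta)\neq\tau(\zeta)f(\zeta)$ for some
$\zeta\in[0,2m)$, or $\eta_j\neq\rd(S(w)_j)$ for some $j$. Each of these $4m$
conditions depends only on the values of at most three linear forms.
\end{proof}

These sets are hard to predict even with membership queries.

\begin{proposition}\label{pro:mac}
Any predictor with membership queries and time $T\leq2^{m/10}$ for the sets
$V_S$, over all $\kappa$ and $S$, breaks LWE.
\end{proposition}
\begin{proof}
Choose $\kappa$ with $100T^2\leq2^\kappa<200T^2$. Call $v\in\F_q^m$ \emph{safe}
if $\rd(v+e)=\rd(v)$ whenever $\|e\|_\infty\leq m^2$. A uniform $v$ is unsafe
with probability at most $4m^3/q=o(1)$.

\emph{The experiment.} Choose $S$ uniformly among all affine maps. For
$i=1,\dots,T+1$, choose a uniform valid $w_i=(\tau_i,f_i,\tau_if_i)$, and put
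$v_i=S(w_i)+e_i$ with $e_i\sim\psi^m$. If $v_i$ is unsafe, example $i$ is a
fixed point with invalid first part, labelled positive. If $v_i$ is safe, toss
a fair coin. On heads, the example is $(w_i,\rd(v_i))$, labelled negative. On
tails, flip the first bit of $\rd(v_i)$ and label the result positive. Given
$S$, the examples are independent, identically distributed and correctly
labelled.

Give the first $T$ examples to the predictor and keep the last as a test.
Answer a membership query with ``negative'' exactly when it equals
$(w_i,\rd(v_i))$ for some $i\leq T$ with $v_i$ safe. Stop the predictor after
$T$ steps in any case. The answer ``negative'' is always right. Call a query a
\emph{forgery} if it is wrongly answered ``positive'', and let $\pi$ be the
probability that one occurs. Until then the run agrees with a run with the true
teacher. So the test example is labelled correctly with probability at least
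$2/3-\pi$.

\emph{The simulation.} It suffices to distinguish real pairs
$(\alpha,\beta)=(\alpha,S_0\alpha+e)$, with a uniform secret
$S_0\in\F_q^{m\times m}$ and $e\sim\psi^m$, from uniform pairs. A hybrid
argument over the rows of $S_0$ then solves LWE, losing a factor $m$ in the
advantage.

Take an irreducible polynomial $P$ of degree $m$, a uniform tag $\tau^*$ and a
uniform affine map $S'$. For each $i$, choose $\tau_i$ uniformly. If
$\tau_i=\tau^*$, choose $f_i$ uniformly and put $v_i=S'(w_i)+e_i$. Otherwise,
take a fresh pair $(\alpha,\beta)$, read $\alpha$ as a polynomial, and put
\[
f_i=(\tau_i-\tau^*)^{-1}\alpha\bmod P,\qquad v_i=S'(w_i)+\beta .
\]
Continue as in the experiment. In the real case this is exactly the experiment
for
\[
S(\tau,f,g)=S'(\tau,f,g)+S_0\big((g-\tau^*f)\bmod P\big).
\]
Its distribution is the same for every $\tau^*$, so $\tau^*$ is independent of
$S$ and of the run. Moreover, $S=S'$ on valid points with tag $\tau^*$. In the
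ideal case, each $v_i$ with $\tau_i\neq\tau^*$ is uniform and independent of
$S'$, of all the $w_j$ and of the other $v_j$.

\textbf{Case 1:} $\pi\leq1/12$. Accept if the test example is labelled
correctly. In the real case this has probability at least $7/12$. In the ideal
case, $\tau_{T+1}=\tau^*$ has probability at most $1/100$. Otherwise $v_{T+1}$
is uniform and independent of the hypothesis and of $w_{T+1}$. It is safe with
probability $1-o(1)$. Given this, the bits of $\rd(v_{T+1})$ are independent,
and the first has bias $o(1)$. So we accept with probability at most
$1/2+1/100+o(1)$, and the advantage is at least $1/20$.

\textbf{Case 2:} $\pi>1/12$. Accept if $\tau_1,\dots,\tau_T$ are distinct and
some query $(w,\rd(S'(w)))$, with $w$ valid of tag $\tau^*$, was answered
``positive''. In the real case, tags collide with probability at most $1/100$,
and the first forgery has tag $\tau^*$ with probability $2^{-\kappa}$. We thus
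accept with probability at least $2^{-\kappa}(1/12-1/100)$.

In the ideal case, condition on $\tau^*$ and on distinct tags. At most one
$i^*\leq T$ has tag $\tau^*$. The view of the predictor depends on $S'$ only
through $S'(w_{i^*})$, and not at all if there is no such index. The values of
a uniform affine map at two distinct points are independent and uniform. Hence
a query with $w\neq w_{i^*}$ causes acceptance with probability at most
$(2/3)^m$.

A query with $w=w_{i^*}$ can cause acceptance only if $v_{i^*}$ is unsafe. The
vector $v_{i^*}$ is independent of $f_{i^*}$, and when it is unsafe, so is the
view. Such a query therefore causes acceptance with probability at most
$q^{-m}$. In total, we accept with probability at most $2T(2/3)^m$. This is
$o(2^{-\kappa})$, since $T^3\leq2^{0.3m}$. The advantage is at least
$2^{-\kappa}/20\geq1/(4000T^2)$.

The distinguisher need not know which case holds. It can estimate both
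advantages on pairs that it generates itself, in time $\poly(T,m)$, and use the
better test.
\end{proof}

One more coordinate makes all the subspaces pass through the origin.

\begin{proposition}\label{pro:modules}
Let $d=5m+1$ and $\ell=\lceil\log q\rceil$. Any predictor with membership
queries and time at most $2^{m/20}$ for unions of $\poly(m)$ modules in $\Z^d$,
each containing $0$ and of size $\poly(m)$, breaks LWE.
\end{proposition}
\begin{proof}
Replace each subspace $\{z\mid Az=c\}$ of Lemma~\ref{lem:union} by the module
$\{(x_0,z)\in\Z^d\mid Az\equiv x_0c\pmod q\}$, and add the module
$\{(x_0,z)\mid x_0\equiv0\pmod q\}$. These are subgroups containing $q\Z^d$, so
each has $d$ generators with entries in $[0,q]$. A point $(x_0,z)$ is in their
union if and only if $q\mid x_0$ or $x_0^{-1}z\bmod q\in V_S$. We can thus
translate every membership query, and we send each example $z$ to $(1,z)$. The
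time grows by a factor $\poly(m)$, and Proposition~\ref{pro:mac} applies.
\end{proof}

\subsection{Learning a union of intersecting linear sets in one dimension}

With natural coefficients, the same sets fit into one dimension. For $Q\geq2$,
a \emph{modular interval} is a non-empty set
\[
I=\{\xi\in[0,Q)\mid u\xi\bmod Q\in J\},
\]
where $u\in\N$ and $J$ is an interval.

Every modular interval is the part of a linear set that is visible through a
fixed window. Two further linear sets hide the rest of it.

\begin{lemma}\label{lem:window}
Let $E=3Q^2$, $A=E+Q+1$, $x_0=EA+E+1$, and
\[
O=(A\N+(A+1)\N)\cup(x_0+Q+\N).
\]
Then $O$ is disjoint from $x_0+[0,Q)$. For every modular interval $I$ there is
a linear set $L=c+a\N+b\N$ with $L\setminus O=x_0+I$, where $c\leq x_0$ and
$a,b\leq3Q$. The set $L$ and both parts of $O$ contain $x_0+2A^2$.
\end{lemma}
\begin{proof}
We have $A\N+(A+1)\N=\bigcup_{j\in\N}[jA,jA+j]$. The gap between the intervals
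for $j=E$ and $j=E+1$ is exactly $x_0+[0,Q)$. So $O$ misses this window and
contains every other integer from $EA$ on.

Put $a=Q/\gcd(u,Q)$ and $u'=u/\gcd(u,Q)$. The condition defining $I$ says that
$u'\xi\bmod a$ lies in some interval $[v,v+t]\subseteq[0,a)$. Equivalently,
$(u'\xi-v)\bmod a\leq t$. Choose $b\in[2Q,3Q)$ with $u'b\equiv1\pmod a$, and
choose $c$ with
\[
c\equiv x_0+bv\pmod a,\qquad bt\leq x_0-c<bt+a .
\]
Then $x_0-c<E$, so $c\geq EA$, and all points of $L$ outside the window lie in
$O$. For $x=x_0+\xi$ in the window,
\[
bt\leq x-c<b(t+1),\qquad u'(x-c)\equiv u'\xi-v\pmod a .
\]
By Lemma~\ref{lem:coins}, $x\in L$ if and only if $\xi\in I$. The same lemma
shows that $L$ contains all integers from $c+ab$ on, and that $A\N+(A+1)\N$
contains all integers from $A(A+1)$ on. This gives the common element.
\end{proof}

It remains to write $V_S$ as a union of modular intervals.

\begin{proposition}\label{pro:linear}
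For some $n=\Theta(m\log m)$, consider the unions of $\poly(m)$ linear sets in
dimension one that have a given common element, at most two periods each, and
all parameters below $2^n$. Any predictor for them with membership queries and
time at most $2^{m/20}$ breaks LWE.
\end{proposition}
\begin{proof}
Let $M=5m$, $C=Mq^2$, $B=C^4$ and $Q=B^M$. Encode $z\in[0,q)^M$ as
$\xi(z)=\sum_iz_iB^i$. Consider a subspace from Lemma~\ref{lem:union} whose
equations have coefficient vectors $s_1,s_2,s_3\in[0,q)^M$, and put
$s=s_1+Cs_2+C^2s_3$. Over the integers, each $\langle s_i,z\rangle$ lies in
$[0,C)$. Hence $\langle s,z\rangle$ lies in $[0,C^3)$ and determines all three
values. The subspace is therefore a union of at most $C^3$ level sets
$\{z\mid\langle s,z\rangle=v\}$. By Lemma~\ref{lem:kron}, each non-empty level
set consists of the $z$ for which $\xi(z)$ lies in a certain modular interval.

An integer $\xi\in[0,Q)$ encodes no vector exactly when one of its digits in
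base $B$ is at least $q$. For digit $i$, this says that
$B^{M-1-i}\xi\bmod Q\in[qB^{M-1},Q)$, which is again a modular interval.

Apply Lemma~\ref{lem:window} to all these $\poly(m)$ modular intervals, and let
$U$ be the union of $O$ and the resulting linear sets. They have the common
element $x_0+2A^2$, and all parameters have $O(m\log m)$ bits. We have
$x_0+\xi(z)\in U$ if and only if $z\in V_S$. All other points of the window are
in $U$. Outside the window, $U$ agrees with $O$, which does not depend on $S$.
So examples and membership queries can be translated at the cost of a factor
$\poly(m)$ in time, and Proposition~\ref{pro:mac} applies.
\end{proof}

Together, the upper and lower bounds give our main result.

\begin{theorem}\label{thm:tight}
Each of the following tasks can be solved in time $2^{O(n/\log n)}$.
\begin{enumerate}
\item Learning $a\N+b\N$ with equivalence queries.
\item Learning a union of $\poly(n)$ intersecting affine modules of
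unrestricted dimension with equivalence and membership queries, given a common
element.
\item Learning a union of $\poly(n)$ intersecting one-dimensional linear sets,
each with at most two periods, with equivalence and membership queries, given
a common element.
\end{enumerate}
Under the exponential LWE assumption, none of them can be solved in time
$2^{o(n/\log n)}$. Under the polynomial LWE assumption, none can be solved in
polynomial time. The lower bounds hold for targets of size $\poly(n)$. All
statements remain true for PAC learning with constant accuracy and confidence,
with random examples in place of equivalence queries.
\end{theorem}
\begin{proof}
The upper bounds are cases of Theorem~\ref{thm:upper}. Propositions
\ref{pro:coins}, \ref{pro:modules} and~\ref{pro:linear} all have
$n=\Theta(m\log m)$. A learner with time $2^{o(n/\log n)}$ therefore gives a
predictor with time $2^{o(m)}$, and hence a distinguisher with time $2^{o(m)}$
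and advantage $2^{-o(m)}$. In the same way, a polynomial-time learner gives a
polynomial-time distinguisher with inverse polynomial advantage.
\end{proof}

\section*{Conclusions}

Under the exponential LWE assumption, learning with equivalence queries takes
time $2^{\Theta(n/\log n)}$ for every class that contains the sets $a\N+b\N$ and
lies within one of the classes of Theorem~\ref{thm:upper}. Once polynomial
unions are allowed, membership queries and a common element change at most the
constant in the exponent. The upper bound rests on two facts: unions of cells
correlate with characters, and pairing each counterexample with a random
earlier one preserves this correlation against any teacher. The lower bounds
come from the modular multiplication hidden in a linear set with two periods.
Theorem~\ref{thm:one} shows that one-dimensional modules are easier under the
same assumption, so the dimension in task~(2) cannot be reduced to one.

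Several questions remain. Our lower bounds do not cover subset queries, and we
do not know whether these allow time $2^{o(n/\log n)}$ for unions. Our
hypotheses are circuits, and it is open whether the same time can be reached
with semilinear hypotheses. Finally, we do not know whether the exponent
$\sqrt n$ in Theorem~\ref{thm:one} is optimal.

\begin{thebibliography}{99}

\bibitem{Abe95} N. Abe. Characterizing PAC-learnability of semilinear sets.
\emph{Inf. Comput.} 116(1):81--102, 1995.

\bibitem{ABB10} S. Agrawal, D. Boneh and X. Boyen. Efficient lattice (H)IBE in
the standard model. In \emph{EUROCRYPT}, 2010.

\bibitem{Ang88} D. Angluin. Queries and concept learning.
\emph{Mach. Learn.} 2(4):319--342, 1988.

\bibitem{AK95} D. Angluin and M. Kharitonov. When won't membership queries
help? \emph{J. Comput. Syst. Sci.} 50(2):336--355, 1995.

\bibitem{BPR12} A. Banerjee, C. Peikert and A. Rosen. Pseudorandom functions
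and lattices. In \emph{EUROCRYPT}, 2012.

\bibitem{BM26} M. Benedikt and A. Mansutti. How (and when) can you fit examples
to logic-based hypothesis classes over infinite structures?
arXiv:2606.01107, 2026.

\bibitem{BKW03} A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning,
the parity problem, and the statistical query model.
\emph{J. ACM} 50(4):506--519, 2003.

\bibitem{BLPRS13} Z. Brakerski, A. Langlois, C. Peikert, O. Regev and
D. Stehl\'e. Classical hardness of learning with errors. In \emph{STOC}, 2013.

\bibitem{CL06} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and
Games}. Cambridge University Press, 2006.

\bibitem{GS78} J. von zur Gathen and M. Sieveking. A bound on solutions of
linear integer equalities and inequalities.
\emph{Proc. Amer. Math. Soc.} 72(1):155--158, 1978.

\bibitem{GHL26} E. Gonz\'alez, M. Hermo and A. Lin. Learning unions of
intersecting affine modules in one dimension with queries. In \emph{ISSAC},
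2026. arXiv:2606.29075.

\bibitem{HSW92} D. Helmbold, R. Sloan and M. K. Warmuth. Learning integer
lattices. \emph{SIAM J. Comput.} 21(2):240--266, 1992.

\bibitem{HKM18} G. Herold, E. Kirshanova and A. May. On the asymptotic
complexity of solving LWE. \emph{Des. Codes Cryptogr.} 86(1):55--83, 2018.

\bibitem{Jac97} J. C. Jackson. An efficient membership-query algorithm for
learning DNF with respect to the uniform distribution.
\emph{J. Comput. Syst. Sci.} 55(3):414--440, 1997.

\bibitem{KMV08} A. T. Kalai, Y. Mansour and E. Verbin. On agnostic boosting and
parity learning. In \emph{STOC}, 2008.

\bibitem{KPCJV11} E. Kiltz, K. Pietrzak, D. Cash, A. Jain and D. Venturi.
Efficient authentication from hard learning problems. In \emph{EUROCRYPT}, 2011.

\bibitem{KS04} A. R. Klivans and R. A. Servedio. Learning DNF in time
$2^{\tilde O(n^{1/3})}$. \emph{J. Comput. Syst. Sci.} 68(2):303--318, 2004.

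\bibitem{KS09} A. R. Klivans and A. A. Sherstov. Cryptographic hardness for
learning intersections of halfspaces.
\emph{J. Comput. Syst. Sci.} 75(1):2--12, 2009.

\bibitem{KT10} E. Kopczy\'nski and A. W. To. Parikh images of grammars:
complexity and applications. In \emph{LICS}, 2010.

\bibitem{LP92} H. W. Lenstra, Jr. and C. Pomerance. A rigorous time bound for
factoring integers. \emph{J. Amer. Math. Soc.} 5(3):483--516, 1992.

\bibitem{MSL21} O. Markgraf, D. Stan and A. W. Lin. Learning union of integer
hypercubes with queries. In \emph{CAV}, 2021.

\bibitem{NS94} N. Nisan and M. Szegedy. On the degree of Boolean functions as
real polynomials. \emph{Comput. Complexity} 4:301--313, 1994.

\bibitem{Reg04} O. Regev. New lattice-based cryptographic constructions.
\emph{J. ACM} 51(6):899--942, 2004.

\bibitem{Reg09} O. Regev. On lattices, learning with errors, random linear
codes, and cryptography. \emph{J. ACM} 56(6), 2009. arXiv:2401.03703.

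\bibitem{Rud62} W. Rudin. \emph{Fourier Analysis on Groups}. Interscience, 1962.

\bibitem{SZB21} M. J. Song, I. Zadik and J. Bruna. On the cryptographic
hardness of learning single periodic neurons. In \emph{NeurIPS}, 2021.
arXiv:2106.10744.

\bibitem{Tak92} Y. Takada. Learning semilinear sets from examples and via
queries. \emph{Theor. Comput. Sci.} 104(2):207--233, 1992.

\bibitem{Val84} L. G. Valiant. A theory of the learnable.
\emph{Commun. ACM} 27(11):1134--1142, 1984.

\end{thebibliography}

\end{document}
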